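# Misspecification Aversion and the Order of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A researcher distrusts a parametric likelihood but trusts some of its moment implications. We ask how they should estimate if their constrained multiplier preference must also be dynamically consistent. Consistency forces the trusted moments to hold conditionally on the past. For the resulting criterion we find the exact local asymptotic minimax risk under squared error, allowing vector parameters and dependent data, and we construct an estimator that attains it. This estimator depends on the order of the observations even when the model is i.i.d. For a scalar parameter, observation $i$ enters through its maximum likelihood influence function with weight $1/(1+ki/n)$ and through its GMM influence function with the remaining weight, where $k$ solves a quadratic equation. We also find the exact bound for estimators that ignore order, and show that it can be larger by an arbitrary factor.

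## 1 Introduction

Applied researchers often believe only part of the likelihood they write down. Optimal procedures under local departures from a model have been derived by Kitamura, Otsu, and Evdokimov (2013), Armstrong and Kolesár (2021), and Bonhomme and Weidner (2022), among others. Andrews, Li, and Shang (2026, henceforth ALS) express partial belief through *constrained multiplier preferences*. An adversary may change the joint law of the sample at a Kullback–Leibler cost, but must preserve the first $M$ moments of a trusted sample average. Under squared error, ALS show that maximum likelihood is optimal for $M\le1$, and that a fixed linear combination of the MLE and the sample moments is optimal for $M\ge2$. Adusumilli (2026) treats the case without constraints.

The unconstrained multiplier preferences of Hansen and Sargent (2001) are dynamically consistent: a loss can be evaluated one observation at a time. A constraint on a full-sample average generally destroys this property. What is the optimal estimator for a researcher who wants to keep it?

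Our first contribution is to solve this problem for squared error. A weak implication of dynamic consistency selects a largest subset of the ALS ambiguity set, namely the distributions under which the trusted moments are martingale differences. We derive the local asymptotic minimax (LAM) risk for this set as the value of a finite-dimensional program, and give a feasible estimator that attains it. Trusted means now matter on their own, although they leave the ALS bound unchanged.

Our second contribution is to show that the order of the data matters, and to measure by how much. The optimal estimator moves weight from the likelihood to the moments as the sample progresses. The reason is that a distortion does most harm when it reinforces the sampling error in the trusted moments, and the adversary learns that error only gradually. For i.i.d. models and scalar targets, we show that outside degenerate cases the optimal risk is strictly below the best risk of permutation-invariant estimators, which is strictly below the ALS bound.

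The link between dynamic consistency and the pasting of conditional laws is due to Epstein and Schneider (2003) and, for variational preferences, Maccheroni, Marinacci, and Rustichini (2006). Our evaluation of a *given* linear rule uses the completion of squares of risk-sensitive control (Jacobson, 1973). Disturbances that depend causally on noise appear in mixed $H_2/H_\infty$ theory (Zhou et al., 1994) and in adversarially robust filtering (Lee et al., 2023). That work concerns linear state-space systems. To our knowledge, the efficiency bounds and the order-dependent estimators below are new.

Section 2 derives the criterion, Section 3 states the risk bound, and Section 4 gives optimal rules. Section 5 studies rules that ignore order. Proofs are in Appendix A.

## 2 Sequential Preferences Over Losses

The researcher observes $X_1,\dots,X_n$, in the order in which they were generated, with values in a Polish space. Let $\mathcal F_i=\sigma(X_1,\dots,X_i)$. Under parameter $\theta\in\Theta\subseteq\mathbb R^p$, the model gives the process law $Q_\theta$ and the sample law $Q_{n,\theta}$. A constrained multiplier preference evaluates a bounded loss $L$ at $\theta$ by
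$$V_\theta(L)=\sup_{P\in\mathcal P}\{E_PL-\lambda\,\mathrm{KL}(P\|Q_{n,\theta})\},\qquad\lambda>0 .$$
All ambiguity sets $\mathcal P$ contain $Q_{n,\theta}$, and we discard elements with infinite divergence.

Given $\mathcal F_i$-measurable moment functions $\psi_i(\theta)$, define the *sequential ambiguity set*
$$\mathcal P^S_{n,\theta}(\psi)=\{P:\ E_P[\psi_i(\theta)\mid\mathcal F_{i-1}]=0\text{ for all }i\le n\}.$$
ALS instead use the set $\mathcal P^M_{n,\theta}$ of laws that preserve the moments of $\sum_{i\le n}\psi_i(\theta)$ up to order $M$. The following axiom connects the two.

**Axiom 1 (Sequential Misspecification Aversion).** For every bounded $L$ and stopping time $\nu\le n$,
$$V_\theta\big(E_{Q_\theta}[L\mid\mathcal F_\nu]\big)\le V_\theta(L).$$

The researcher weakly welcomes a guarantee that the model will be correct from time $\nu$ on. This holds whenever $V_\theta(L)=V_\theta(V_{\theta,\nu}(L))$ for continuation values $V_{\theta,\nu}(L)$ that are at least the model's conditional expected loss. It is therefore necessary for a dynamically consistent researcher who remains averse to misspecification after every history.

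**Proposition 1.** *Suppose the model is i.i.d. and $\psi_i(\theta)=\psi(\theta,X_i)$ is bounded with mean zero. Let $\psi^{[M]}$ collect the centered monomials in $\psi$ of degrees $1,\dots,M$. Then $\mathcal P^S_{n,\theta}(\psi^{[M]})$ is the largest ambiguity set contained in $\mathcal P^M_{n,\theta}$ for which Axiom 1 holds.*

Raising $M$ thus amounts to adding moment functions. We henceforth study $\mathcal P^S_{n,\theta}(\psi)$ for a general $\psi$, without assuming boundedness or independence.

**Example: Average Treatment Effects.** We borrow the running example of ALS. Unit $i$ has a binary outcome $Y_i$, a fair-coin treatment $D_i$, and a team $C_i\in\{1,2\}$, where team 1 has probability $\pi_1$. The parameter $(\mu_0,\mu_1)$ gives the mean outcomes by treatment, and the target is $\mu_1-\mu_0$. The trusted moments fix the law of the team label and of team 1's data. Under $\mathcal P^S$, team 2 may depart from the protocol in response to everything observed so far. Under $\mathcal P^M$, for any $M$, it may also respond to outcomes that team 1 has yet to collect. △

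## 3 Asymptotic Risk Bounds

### 3.1 The Local Framework

Fix an interior point $\theta_0$. Let $\theta_{n,h}=\theta_0+h/\sqrt n$, and write $Q_{n,h}$ and $\mathcal P^S_{n,h}$ for the corresponding law and ambiguity set. The target $\kappa(\theta)\in\mathbb R^d$ has derivative $K$ at $\theta_0$. For possibly randomized estimators $\delta=(\delta_n)$, define
$$R^b_{n,h}(\delta_n)=\sup_{P\in\mathcal P^S_{n,h}}\Big\{E_P\big[b\wedge n\|\delta_n-\kappa(\theta_{n,h})\|^2\big]-\lambda\,\mathrm{KL}(P\|Q_{n,h})\Big\},$$
$$\underline R(\delta)=\sup_{b<\infty}\ \sup_{I}\ \liminf_{n\to\infty}\ \max_{h\in I}R^b_{n,h}(\delta_n),$$
where $I$ ranges over finite subsets of $\mathbb R^p$. Define $\overline R(\delta)$ with $\limsup$ in place of $\liminf$. We bound $\underline R$ below and $\overline R$ above, so our results hold under both conventions discussed by Li (2026). Truncating the loss is customary in LAM theory. Our lower bounds hold a fortiori without truncation, but we claim attainment only with it.

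Let $s_i(\theta)$ be the score of $X_i$ given $\mathcal F_{i-1}$. Write
$$s_i(\theta)=g_i(\theta)+r_i(\theta),$$
where $g_i(\theta)$ is the linear projection of $s_i(\theta)$ on $\psi_i(\theta)$ under $Q_\theta(\cdot\mid\mathcal F_{i-1})$. Thus $g_i$ is the trusted part of the score, and is the estimating function of GMM with optimal instruments. Let
$$Z_{n,h}(t)=n^{-1/2}\sum_{i\le nt}\big(g_i(\theta_{n,h}),r_i(\theta_{n,h})\big).$$

**Assumption 1.** For $\theta$ near $\theta_0$, $s_i(\theta)$ and $\psi_i(\theta)$ are martingale differences under $Q_\theta$. Moreover:

(i) For some $a,C>0$, all such $\theta$, and all $i$,
$$E_\theta[e^{a\|\psi_i\|}\mid\mathcal F_{i-1}]\le C,\qquad \mathrm{Var}_\theta(\psi_i\mid\mathcal F_{i-1})\succeq C^{-1}\mathrm{Id},\qquad E_\theta\|s_i\|^3\le C.$$

(ii) For each $h$ and $t\in[0,1]$, the predictable covariation of $Z_{n,h}$ at $t$ converges in $Q_{n,h}$-probability to $t\,\mathrm{diag}(J,H)$, where $I_0=J+H$ is nonsingular.

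(iii) For each $h$, under $Q_{n,0}$,
$$\log\frac{dQ_{n,h}}{dQ_{n,0}}=\frac{h'}{\sqrt n}\sum_{i\le n}s_i(\theta_0)-\tfrac12h'I_0h+o_p(1),$$
$$\sup_t\|Z_{n,h}(t)-Z_{n,0}(t)+t(Jh,Hh)\|=o_p(1).\tag{1}$$

Parts (ii) and (iii) are the usual stability and smoothness conditions. The exponential moment in (i) prevents the adversary from cheaply offsetting a shift in $\psi_i$ with a little mass far in the tail. Either $J$ or $H$ may be singular, so the moments need not identify $\theta$. For i.i.d. data, $J=\Psi'\Omega^{-1}\Psi$, where $\Psi=E[\partial\psi/\partial\theta']$ and $\Omega=\mathrm{Var}(\psi)$.

### 3.2 The Sequential LAM Theorem

In the limit experiment the researcher observes a path
$$S(t)=(S^g(t),S^r(t))=t(Jh,Hh)+Z(t),\qquad 0\le t\le 1.$$
Under the model, $Z$ is a Brownian motion with covariance $\mathrm{diag}(J,H)$. The adversary may add an adapted drift to its second component.

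Consider linear rules $\int_0^1(A_t\,dS^g+B_t\,dS^r)$ with continuously differentiable $d\times p$ weights. Put $\gamma=2/\lambda$ and
$$K_t=\int_0^t(A_uJ+B_uH)\,du,\qquad \Gamma_t=\mathrm{Id}-\gamma\int_t^1B_uHB_u'\,du .$$
Call $(A,B)$ *valid* if $K_1=K$ and $\Gamma_0\succ0$. The risk of a valid rule turns out to be
$$R(A,B)=\int_0^1\mathrm{tr}\{\Gamma_t^{-1}(A_tJA_t'+B_tHB_t')\}\,dt=\int_0^1\mathrm{tr}(\Gamma_t^{-1}A_tJA_t')\,dt-\frac{\log\det\Gamma_0}{\gamma}.\tag{2}$$

For $\Lambda\in\mathbb R^{d\times p}$ and a $d\times d$ matrix $\Pi\succ0$, define
$$G=\Lambda J\Lambda',\qquad F=\Lambda H\Lambda',\qquad N_t=(\Pi+\gamma tG)^{-1},$$
$$\Phi(\Lambda,\Pi)=2\,\mathrm{tr}(K\Lambda')-\mathrm{tr}\,G-\int_0^1\mathrm{tr}(N_tF)\,dt-\frac{\varphi(\Pi)}{\gamma},$$
where $\varphi(\Pi)=\mathrm{tr}\,\Pi-\log\det\Pi-d$. Finally, let the columns of $U$ be a basis of $\ker J$, and set
$$\Sigma_\perp=KU(U'I_0U)^{-1}U'K',\qquad\lambda_c=2\|\Sigma_\perp\|_{\rm op}.$$
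If $J$ is nonsingular, $\Sigma_\perp=0$ and $\lambda_c=0$.

**Proposition 2.** *Valid weights exist if and only if $\lambda>\lambda_c$, and they can then be taken constant. In this case $\Phi$ has a unique maximizer $(\Lambda,\Pi)$, which is continuous in $(K,J,H)$ over positive semidefinite $J$ and $H$. The weights*
$$B_t=(\Pi+\gamma t\Lambda J\Lambda')^{-1}\Lambda,\qquad A_t=\Gamma_t\Lambda\tag{3}$$
*are valid, satisfy $\Gamma_0=\Pi^{-1}$, and minimize $R$ among valid weights. The minimum is $R^*=\max\Phi$.*

The next theorem shows that no estimator, linear or not, does better.

**Theorem 1.** *Under Assumption 1, every estimator sequence satisfies $\underline R(\delta)\ge R^*$ if $\lambda>\lambda_c$, and $\underline R(\delta)=\infty$ if $\lambda\le\lambda_c$.*

The least favorable distributions push each $r_i$ in the direction of the error that rule (3) has accumulated so far. We show that they form a new Gaussian shift experiment in the limit, and that (3) is efficient in that experiment.

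## 4 Optimal Decision Rules

### 4.1 Feasible Rules

**Theorem 2.** *Suppose Assumption 1 holds and $\lambda>\lambda_c$.*

*(a) If $(A,B)$ is valid and, under $Q_{n,h}$ for every $h$,*
$$\sqrt n(\delta_n-\kappa(\theta_{n,h}))=\frac1{\sqrt n}\sum_{i=1}^n\{A_{i/n}g_i(\theta_{n,h})+B_{i/n}r_i(\theta_{n,h})\}+o_p(1),\tag{4}$$
*then $\overline R(\delta)\le R(A,B)$.*

*(b) Suppose (1) holds uniformly over bounded sets of $h$. Under $Q_{n,0}$, let $\tilde\theta$ be $\sqrt n$-consistent and let $(\hat K,\hat J,\hat H)$ be consistent, with $\hat J,\hat H\succeq0$. Compute $(\hat A,\hat B)$ from (3) at these estimates, setting them to zero if undefined. Then*
$$\delta_n^*=\kappa(\tilde\theta)+\frac1n\sum_{i=1}^n\{\hat A_{i/n}g_i(\tilde\theta)+\hat B_{i/n}r_i(\tilde\theta)\}$$
*satisfies $\underline R(\delta^*)=\overline R(\delta^*)=R^*$.*

Since $A_0=B_0$ in (3), the earliest observations enter through their full score, however strong the aversion to misspecification.

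### 4.2 A Closed Form

Suppose that
$$d=1,\qquad J=I_0/\rho\ \text{ for some }\rho>1,\qquad\sigma^2=KI_0^{-1}K'>0.\tag{5}$$
This covers any scalar parameter for which GMM is informative but inefficient. The influence functions of the MLE and of GMM are $\phi_i^{ML}=KI_0^{-1}s_i$ and $\phi^{GMM}_i=KJ^{-1}g_i$, with asymptotic variances $\sigma^2$ and $\rho\sigma^2$.

**Corollary 1.** *Under (5), let $k$ be the positive root of*
$$k(1+k)=\frac{2\sigma^2}{\lambda}\Big(k+\frac1\rho\Big).$$
*The optimal influence function of observation $i$ is*
$$w_{i/n}\,\phi_i^{ML}+(1-w_{i/n})\,\phi_i^{GMM},\qquad w_t=\frac1{1+kt},$$
*and*
$$R^*=\frac\lambda2\big\{\rho k-\rho\log(1+k)+\log(1+\rho k)\big\}.$$

**Example: Average Treatment Effects, Continued.** Here $g_i=s_i1\{C_i=1\}$, so (5) holds with $\rho=1/\pi_1$. The optimal estimator is
$$\tilde\mu_1-\tilde\mu_0+\frac2n\sum_i\omega_i(2D_i-1)(Y_i-\tilde\mu_{D_i}).$$
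Team 2's units receive weight $\omega_i=w_{i/n}$, and team 1's receive $\omega_i=w_{i/n}+(1-w_{i/n})/\pi_1$. The teams are weighted equally at the start of the trial and increasingly unequally afterwards. △

## 5 Rules That Ignore Order

Now let the model be i.i.d., with $\psi_i(\theta)=\psi(\theta,X_i)$, and let $\lambda>\lambda_c$. Call an estimator *symmetric* if it is invariant to permutations of the sample. The MLE, GMM, and the usual implementations of the ALS rule are symmetric. Minimizing over constant valid weights, define
$$R^{\rm sym}=\min R(A,B),\qquad R^{\rm ALS}=\min\Big\{\mathrm{tr}(\Gamma_0^{-1}AJA')-\frac{\log\det\Gamma_0}{\gamma}\Big\}.$$

The second quantity is the ALS bound for every $M\ge2$. By their Proposition 9(b), that bound is the minimum of $\lambda E\log E[e^{\|\delta\|^2/\lambda}\mid Y]$ at $h=0$ over linear equivariant rules, where $Y$ is the limiting moment vector. Such a rule equals $AS^g(1)+BS^r(1)$ plus an independent linear function of $Y$. The latter can only add risk, and a Gaussian integral gives the formula above.

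**Theorem 3.** *Suppose Assumption 1 holds.*

*(a) Every symmetric sequence has $\underline R(\delta)\ge R^{\rm sym}$, and some symmetric sequence has $\overline R(\delta)=R^{\rm sym}$.*

*(b) $R^*\le R^{\rm sym}\le R^{\rm ALS}$. If $d=1$, $KI_0^{-1}J\neq0$, and $KI_0^{-1}H\ne0$, both inequalities are strict.*

*(c) Under (5), $R^{\rm sym}/R^*$ is unbounded over $(\rho,\lambda)$. For fixed $\rho$ and $\sigma^2$, as $\lambda\to0$,*
$$\rho\sigma^2-R^*\sim\tfrac12(\rho-1)\,\lambda\log(1/\lambda),\qquad\rho\sigma^2-R^{\rm sym}=O(\lambda).$$

The conditions in (b) say that the moments explain some, but not all, of the MLE's sampling error. Part (c) shows that under strong aversion, symmetric rules recover a vanishing share of the available improvement over GMM.

Averaging an estimator over permutations does not improve it here, because $\mathcal P^S$ is not permutation invariant. For the same reason, the gain requires knowing the order in which the data were generated.

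**Example: Average Treatment Effects, Continued.** Take $\mu_0=\mu_1=1/2$, $\pi_1=1/6$, and $\lambda=1$. Using team 1 alone gives risk $6$. Numerically, $R^{\rm ALS}\approx3.74$, $R^{\rm sym}\approx2.75$, and $R^*\approx2.42$. The weight on team 2 falls from $1$ to about $0.44$ over the trial. △

## Appendix A: Proofs

Matrix norms are Frobenius norms, and $C$ denotes a constant that may change between appearances.

### A.1 Proofs for Results in Section 2

**Proof of Proposition 1.** Write $Q=Q_{n,\theta}$ and $y_i=\sum_{j\le i}\psi_j$. On polynomials of degree at most $M$, define $(\mathsf Tw)(y)=E_Qw(y+\psi_1)$. This map is a bijection, since $\mathsf T-\mathrm{Id}$ lowers degree. Expanding monomials and inducting on degree shows that $P\in\mathcal P^S(\psi^{[M]})$ if and only if
$$E_P[w(y_i)\mid\mathcal F_{i-1}]=(\mathsf Tw)(y_{i-1})\quad\text{for all such }w\text{ and all }i.\tag{6}$$

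Iterating (6) gives $E_Pw(y_n)=(\mathsf T^nw)(0)=E_Qw(y_n)$, so $\mathcal P^S\subseteq\mathcal P^M$. For $P\in\mathcal P^S$, let $P^\nu$ follow $P$ through time $\nu$ and $Q$ afterwards. Then $P^\nu\in\mathcal P^S$, its divergence is no larger than that of $P$, and $E_{P^\nu}L=E_PE_Q[L\mid\mathcal F_\nu]$. This gives Axiom 1.

Conversely, let $\mathcal P\subseteq\mathcal P^M$ satisfy Axiom 1, and let $P\in\mathcal P$. Take $w$ with $E_Qw(y_n)=0$, and put $m_i=E_Q[w(y_n)\mid\mathcal F_i]=(\mathsf T^{n-i}w)(y_i)$. For all $x\in\mathbb R$,
$$xE_Pm_\nu-\lambda\,\mathrm{KL}(P\|Q)\le V_\theta(xm_\nu)\le V_\theta(xw(y_n))=0 .$$
Hence $E_Pm_\nu=0$ for every stopping time, so $m$ is a $P$-martingale. Since $\mathsf T$ is a bijection that fixes constants, (6) follows. ∎

### A.2 Proofs for Results in Section 3

**Proof of Proposition 2.**

*Step 1: valid weights.* If $K_1=K$, then $\int B_tHU\,dt=KU$. Since $U'HU=U'I_0U$, the Cauchy–Schwarz inequality gives $\int B_tHB_t'\,dt\succeq\Sigma_\perp$. Equality holds for the constant $\bar B=KU(U'HU)^{-1}U'$. Also $(K-\bar BH)U=0$, so $K-\bar BH=\bar AJ$ for some $\bar A$. Thus valid weights exist exactly when $\gamma\Sigma_\perp\prec\mathrm{Id}$.

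*Step 2: an identity.* For any weights with $\Gamma_0\succ0$ and any $(\Lambda,\Pi)$,
$$\begin{aligned}R(A,B)={}&\Phi(\Lambda,\Pi)+2\,\mathrm{tr}\{(K_1-K)\Lambda'\}+\gamma^{-1}\varphi(\Pi\Gamma_0)\\&+\int_0^1\Big(\|\Gamma_t^{-1/2}(A_t-\Gamma_t\Lambda)J^{1/2}\|^2+\|N_t^{-1/2}(B_t-N_t\Lambda)H^{1/2}\|^2\Big)dt.\end{aligned}\tag{7}$$
To verify this, expand both squares and use
$$\int\mathrm{tr}(\Gamma_tG)\,dt=\mathrm{tr}\,G-\gamma\int t\,\mathrm{tr}(GB_tHB_t')\,dt,$$
$$\varphi(\Pi\Gamma_0)-\varphi(\Pi)=-\log\det\Gamma_0-\gamma\int\mathrm{tr}(\Pi B_tHB_t')\,dt .$$
We have $\varphi(\Pi\Gamma_0)\ge0$, with equality only if $\Pi\Gamma_0=\mathrm{Id}$. Hence $R\ge\Phi$ for valid weights.

*Step 3: existence.* For $\Lambda\ne0$, apply (7) to $(\bar A+\Delta,\bar B+\Delta)$, where $\Delta=\varepsilon\Lambda I_0^{-1}/\|\Lambda\|$ and $\varepsilon$ is small and fixed. For $\Lambda=0$ take $\Delta=0$. This gives
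$$\Phi(\Lambda,\Pi)\le C-\varepsilon\|\Lambda\|-\gamma^{-1}\varphi(\Pi\Gamma_0),$$
with $\Gamma_0$ in a compact set of positive definite matrices. Holding $(\bar A,\bar B)$ fixed, the same bound applies to all nearby $(K,J,H)$, for which $\|\bar AJ+\bar BH-K\|\le\varepsilon/2$. Since $\Phi(0,\mathrm{Id})=0$, maximizers exist and lie, locally uniformly, in a compact subset of the domain.

*Step 4: optimality.* At a maximizer, define $(A,B)$ by (3). The first-order conditions in $\Pi$ and $\Lambda$ are
$$\Pi^{-1}=\mathrm{Id}-\gamma\int N_tFN_t\,dt,\qquad K=\Big(\mathrm{Id}-\gamma\int tN_tFN_t\,dt\Big)\Lambda J+\int N_t\Lambda H\,dt .$$
They say that $\Gamma_0=\Pi^{-1}$ and $K_1=K$. So the weights are valid, and (7) gives $R(A,B)=\max\Phi$.

If $(\Lambda^\circ,\Pi^\circ)$ is another maximizer, (7) for the same weights forces $\Pi^\circ=\Gamma_0^{-1}=\Pi$. It also forces both squares to vanish at $t=0$, so $\Lambda^\circ J=\Lambda J$ and $\Lambda^\circ H=\Lambda H$. Hence $\Lambda^\circ=\Lambda$. Uniqueness and Step 3 give continuity. ∎

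We next establish two lemmas. Fix $h$ and evaluate $\psi_i,g_i,r_i$ at $\theta_{n,h}$. Write $E_i=E_{Q_{n,h}}[\,\cdot\mid\mathcal F_{i-1}]$ and $g_i=\beta_i\psi_i$. Let $\tau=n^{1/20}$ and $x^\tau=x1\{\|x\|\le\tau\}$. With column vectors $f_i=(1,\psi_i)$ and $\tilde f_i=(1,\psi_i^\tau)$, set
$$\tilde g_i=\beta_i^\tau(\psi_i^\tau-E_i\psi_i^\tau),\qquad\tilde r_i=r_i^\tau-E_i[r_i^\tau f_i'](E_i[\tilde f_if_i'])^{-1}\tilde f_i,\qquad H_i=E_i[\tilde r_i\tilde r_i'].$$

**Lemma 1.** *For large $n$, $\tilde g_i$ and $\tilde r_i$ are $Q_{n,h}$-martingale differences bounded by $C\tau^2$, and $E_i[\tilde r_i\psi_i']=0$. Under $Q_{n,h}$, their normalized partial sums differ from $Z_{n,h}$ by $o_p(1)$, and have predictable covariation $t\,\mathrm{diag}(J,H)+o_p(1)$, both uniformly in $t$. Moreover, $Z_{n,h}$ converges weakly to Brownian motion with covariance $\mathrm{diag}(J,H)$.*

**Proof.** Assumption 1(i) gives $\|\beta_i\|^2\le CE_i\|s_i\|^2$, so $\beta_i$, $g_i$, and $r_i$ have bounded third moments. It also makes $E_i[\tilde f_if_i']$ uniformly close to $E_i[f_if_i']$, so its inverse is uniformly bounded. Since $E_i[r_if_i']=0$,
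$$\|E_i[r_i^\tau f_i']\|\le C\min\{\tau,(E_i\|r_i-r_i^\tau\|^2)^{1/2}\}.$$
These facts give the bound $C\tau^2$ and $E\|\tilde g_i-g_i\|^2+E\|\tilde r_i-r_i\|^2\le C/\tau$. By construction, $E_i\tilde g_i=0$ and $E_i[\tilde r_if_i']=0$.

Doob's inequality now gives the claim about partial sums. Cauchy–Schwarz and Assumption 1(ii) give the covariation, uniformly in $t$ by monotonicity. The jumps are $O(\tau^2/\sqrt n)$, so the martingale functional central limit theorem applies. ∎

Fix valid weights. For a path $z=(z^g,z^r)$ starting at zero, define
$$e_t(z)=\int_0^t(A_u\,dz^g+B_u\,dz^r),\qquad v_t(z)=\gamma B_t'\Gamma_t^{-1}e_t(z).$$
The integral is defined by parts, so both maps are linear and continuous in the uniform norm. For independent standard Brownian motions $W^1,W^2$, let $Z$ be the centered Gaussian solution of
$$dZ^g=J^{1/2}dW^1,\qquad dZ^r=Hv_t(Z)\,dt+H^{1/2}dW^2 .\tag{8}$$
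Let $P_h^*$ be the law of $S(t)=t(Jh,Hh)+Z(t)$, and let $c^*=\frac12E\int v_t'Hv_t\,dt$.

Take any other valid weights, and mark their associated objects with a tilde. Itô's formula for $\tilde e_t'\tilde\Gamma_t^{-1}\tilde e_t$ under (8) gives
$$E\|\tilde e_1(Z)\|^2-\lambda c^*=R(\tilde A,\tilde B)-\frac1\gamma E\int_0^1\|H^{1/2}(v_t-\tilde v_t)\|^2dt .\tag{9}$$
In particular, $E\|e_1(Z)\|^2=R(A,B)+\lambda c^*$.

**Lemma 2.** *If $\underline R(\delta)<\infty$, there is a randomized rule $T$ based on $S$ such that*
$$E_{P_h^*}\|T-Kh\|^2\le\underline R(\delta)+\lambda c^*\qquad\text{for all }h\in\mathbb Q^p.$$
*In the setting of Section 5, if $\delta$ is symmetric, $T$ can be based on $S(1)$ alone.*

**Proof.**

*Step 1: a limit rule.* By diagonalization, choose a subsequence along which $\limsup R^b_{n,h}(\delta_n)\le\underline R(\delta)$ for every $b$ and every rational $h$. Let $T_n=\sqrt n(\delta_n-\kappa(\theta_0))$, viewed in the one-point compactification of $\mathbb R^d$. Along a further subsequence, $(T_n,Z_{n,0})\Rightarrow(T,S)$ under $Q_{n,0}$. Our rule is the conditional law of $T$ given $S$.

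We use Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6): if statistics converge jointly with likelihood ratios whose limit has mean one, their limit law under the alternatives is obtained by reweighting with that limit. When the limiting ratio is a function of $S$, the conditional law of $T$ is unchanged. By Assumption 1(iii), this applies to $Q_{n,h}$. By (1) and contiguity, $Z_{n,h}$ then converges jointly to $Z=S-t(Jh,Hh)$.

*Step 2: feasible distortions.* Let $v^m$ be the projection of $v$ on the ball of radius $m$. Put
$$v_i=v^m_{(i-1)/n}(Z_{n,h})\,1\Big\{n^{-1}\sum_{j\le i}\mathrm{tr}\,H_j\le\mathrm{tr}\,H+1\Big\},\qquad\frac{dP_n}{dQ_{n,h}}=\prod_{i=1}^n\Big(1+\frac{v_i'\tilde r_i}{\sqrt n}\Big).$$
Each $v_i$ is $\mathcal F_{i-1}$-measurable. By Lemma 1, the factors converge uniformly to one, have conditional mean one, and are conditionally orthogonal to $\psi_i$. Hence $P_n\in\mathcal P^S_{n,h}$ for large $n$.

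The variable $q_n=(2n)^{-1}\sum v_i'H_iv_i$ is bounded. Taylor expansion gives $\mathrm{KL}(P_n\|Q_{n,h})=E_{P_n}q_n+o(1)$ and, under $Q_{n,h}$,
$$\log\frac{dP_n}{dQ_{n,h}}=n^{-1/2}\sum v_i'\tilde r_i-q_n+o_p(1).$$
Here we used that $n^{-1}\sum\{(v_i'\tilde r_i)^2-v_i'H_iv_i\}$ has variance $O(\tau^4/n)$.

The indicators all equal one with probability tending to one. Stochastic integrals converge jointly with their adapted integrands and integrators when the latter are martingales with bounded expected quadratic variation (Kurtz and Protter, 1991, Theorem 2.2). So the log likelihood ratio converges, jointly with $Z_{n,h}$, to
$$\int (v_t^m)'\,dZ^r-\tfrac12\int (v_t^m)'Hv_t^m\,dt .$$
This limit is a function of $Z$, so the convergence is also joint with $T_n$. Its exponential has mean one because $v^m$ is bounded.

By the third lemma and Girsanov's theorem, the limit of $S$ under $P_n$ has the law $P_h^m$ obtained by replacing $v$ with $v^m$ in (8). Also $E_{P_n}q_n\to c^m=\frac12E_{P_h^m}\int (v^m_t)'Hv^m_t\,dt$, by bounded convergence. Therefore
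$$E_{P_h^m}[b\wedge\|T-Kh\|^2]\le\underline R(\delta)+\lambda c^m .$$

*Step 3: removing the truncations.* Drive (8) and its truncated version with the same Brownian motions. The solutions agree on $\{\sup_t\|v_t(Z)\|\le m\}$, where $Z$ solves (8). The complement has probability $o(m^{-2})$, since the supremum is square integrable. Thus $P_h^m\to P_h^*$ in total variation, and $\limsup c^m\le c^*$. Let $m\to\infty$, and then $b\to\infty$.

*Step 4: symmetric estimators.* Under $Q_{n,0}$, condition on the unordered sample and on the estimator's randomization. This fixes $(T_n,Z_{n,0}(1))$ and leaves the order uniformly random.

Hoeffding's (1951) theorem states that, for a uniform permutation $\pi$ and a doubly centered array $a_{ij}$, the sum $\sum_ia_{i\pi(i)}$ is asymptotically $N(0,\varsigma^2)$ if $\max|a_{ij}|\to0$ and $n^{-1}\sum a_{ij}^2\to\varsigma^2$. Apply it to
$$a_{ij}=n^{-1/2}(f(i/n)-\bar f)'(z_j-\bar z),$$
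where $z_j=(g_j(\theta_0),r_j(\theta_0))$, $f$ is a vector-valued step function, and bars denote averages. The conditions hold almost surely, with a nonrandom $\varsigma^2$. Hence the bridge $S(t)-tS(1)$ is independent of $(T,S(1))$ in the limit from Step 1. So the conditional law of $T$ given $S$ depends only on $S(1)$. ∎

**Proof of Theorem 1.** Let $\lambda>\lambda_c$ and use the weights (3). Define
$$Y^r(t)=S^r(t)-\int_0^tHv_u(S)\,du,\qquad M_t=\mathrm{Id}-\gamma B_t'\Gamma_t^{-1}K_t .$$
The map $S\mapsto(S^g,Y^r)$ does not involve $h$, and is inverted by solving a linear Volterra equation. Under $P_h^*$,
$$dS^g=Jh\,dt+J^{1/2}dW^1,\qquad dY^r=HM_th\,dt+H^{1/2}dW^2 .$$
By the Cameron–Martin formula, a sufficient statistic is
$$\xi=S^g(1)+\int M_t'\,dY^r\sim N(\bar Ih,\bar I),\qquad\bar I=J+\int M_t'HM_t\,dt .$$

We claim that $e_1(S)=\Lambda\xi$. First,
$$\mathrm{Id}+\gamma\Lambda K_t'=N_t^{-1}\Gamma_t,$$
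because both sides equal $\mathrm{Id}$ at zero and have derivative $\gamma(G\Gamma_t+FN_t)$. Hence
$$\Lambda M_t'=\Lambda-(N_t^{-1}\Gamma_t-\mathrm{Id})\Gamma_t^{-1}B_t=\Gamma_t^{-1}B_t .$$
Second, the product rule gives
$$d\{\Gamma_t^{-1}e_t(S)\}=\Gamma_t^{-1}A_t\,dS^g+\Gamma_t^{-1}B_t\,dY^r=\Lambda(dS^g+M_t'\,dY^r).$$
Integrating and using $\Gamma_1=\mathrm{Id}$ proves the claim.

Thus $\Lambda\xi=Kh+e_1(Z)$ has mean $Kh$. In a Gaussian shift experiment, $\Lambda\xi$ is minimax for its mean under squared error. Its risk is $R^*+\lambda c^*$ by (9). Risk functions in this experiment are lower semicontinuous by Fatou's lemma, so their suprema over $\mathbb Q^p$ and $\mathbb R^p$ agree. Lemma 2 now gives $\underline R(\delta)\ge R^*$.

Finally, suppose $0<\lambda\le\lambda_c$. Risk is nonincreasing in $\lambda$. For every $\lambda'>\lambda_c$, the bound just proved, (2), and Step 1 of the proof of Proposition 2 give
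$$\underline R(\delta)\ge-\tfrac{\lambda'}2\log\det(\mathrm{Id}-2\Sigma_\perp/\lambda').$$
The right side diverges as $\lambda'\downarrow\lambda_c$. ∎

### A.3 Proofs for Results in Section 4

**Proof of Theorem 2(a).** Fix $b$ and $h$, and write $Q=Q_{n,h}$. Since $Q$ is feasible, it suffices to consider sequences $P=P_n\in\mathcal P^S_{n,h}$ with $\mathrm{KL}(P\|Q)\le b/\lambda$. The inequality
$$P(\mathcal E)\log\{1/Q(\mathcal E)\}\le\mathrm{KL}(P\|Q)+\log2$$
shows that convergence in $Q$-probability implies convergence in $P$-probability.

Let $\ell_i$ be the conditional likelihood ratio of $X_i$, and let $c_i=E_i[\ell_i\log\ell_i]$. The chain rule gives $\sum_iE_Pc_i=\mathrm{KL}(P\|Q)$. Write $E_i^P=E_P[\,\cdot\mid\mathcal F_{i-1}]$.

*Step 1: conditional moments.* The entropy inequality and Assumption 1(i) give
$$\tfrac a2E_i^P\|\psi_i-\psi_i^\tau\|\le c_i+\log E_ie^{a\|\psi_i-\psi_i^\tau\|/2}\le c_i+Ce^{-a\tau/2}.$$
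Since $E_i^P\psi_i=E_i\psi_i=0$, it follows that
$$\|E_i^P\tilde g_i\|\le C\tau(c_i+e^{-a\tau/2}).\tag{10}$$

Next let $\zeta_i=\mathrm{sign}(\ell_i-1)\{2(\ell_i\log\ell_i-\ell_i+1)\}^{1/2}$, so that $E_i\zeta_i^2=2c_i$. We have $|\ell_i-1-\zeta_i|\le C\zeta_i^2$, by Taylor expansion near $\ell_i=1$ and comparison of growth rates at infinity. Projecting $\zeta_i$ on $\tilde r_i$ gives $E_i[\tilde r_i\zeta_i]=H_i^{1/2}u_i$ for an $\mathcal F_{i-1}$-measurable $u_i$ with $\|u_i\|^2\le2c_i$. Hence
$$\|E_i^P\tilde r_i-H_i^{1/2}u_i\|\le C\tau^2c_i .\tag{11}$$

Finally, let $\eta_i=A_{i/n}\tilde g_i+B_{i/n}\tilde r_i$ and $\Sigma_i=E_i[\eta_i\eta_i']$. Pinsker's inequality gives
$$\mathrm{Var}_P(\eta_i\mid\mathcal F_{i-1})\preceq\Sigma_i+C\tau^4\sqrt{c_i}\,\mathrm{Id}.\tag{12}$$

*Step 2: a one-step inequality.* Set $x_0=0$, $\hat\Gamma_0=\Gamma_0$, and
$$x_i=x_{i-1}+n^{-1/2}\big(B_{i/n}H_i^{1/2}u_i+\eta_i-E_i^P\eta_i\big),\qquad\hat\Gamma_i=\hat\Gamma_{i-1}+\frac\gamma nB_{i/n}H_iB_{i/n}' .$$
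By (4), Lemma 1, (10), and (11), $\sqrt n(\delta_n-\kappa(\theta_{n,h}))=x_n+o_P(1)$.

For $\Gamma\succ0$ and conformable $x,D,u$,
$$(x+Du)'(\Gamma+\gamma DD')^{-1}(x+Du)\le x'\Gamma^{-1}x+\|u\|^2/\gamma,$$
because the left side equals $\sup_y\{2y'x-y'\Gamma y+2y'Du-\gamma\|D'y\|^2\}$. Let $\mathcal V_i=x_i'\hat\Gamma_i^{-1}x_i$. Since $\hat\Gamma_i$ is $\mathcal F_{i-1}$-measurable and $\hat\Gamma_i\succeq\Gamma_0$, this inequality and (12) yield
$$E_i^P\mathcal V_i\le\mathcal V_{i-1}+\lambda c_i+n^{-1}\mathrm{tr}(\hat\Gamma_i^{-1}\Sigma_i)+Cn^{-1}\tau^4\sqrt{c_i}.\tag{13}$$

*Step 3: summation.* By Lemma 1, $\hat\Gamma_{\lfloor nt\rfloor}\to\Gamma_t$ uniformly and $n^{-1}\sum_i\mathrm{tr}(\hat\Gamma_i^{-1}\Sigma_i)\to R(A,B)$. Both limits hold in $Q$-probability, and hence in $P$-probability.

Fix $\varepsilon>0$. Let $\nu$ be the largest $i\le n$ with $n^{-1}\sum_{j\le i}\mathrm{tr}(\hat\Gamma_j^{-1}\Sigma_j)\le R(A,B)+\varepsilon$. Then $\{\nu\ge i\}\in\mathcal F_{i-1}$ and $P(\nu=n)\to1$. Summing (13) up to $\nu$ and using Cauchy–Schwarz,
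$$E_P\mathcal V_\nu\le\lambda\,\mathrm{KL}(P\|Q)+R(A,B)+\varepsilon+C\tau^4\sqrt{b/(\lambda n)}.$$
The last term vanishes. Since $\hat\Gamma_n\to\mathrm{Id}$, the bounded variables $b\wedge n\|\delta_n-\kappa(\theta_{n,h})\|^2$ and $b\wedge\mathcal V_\nu$ differ by $o_P(1)$. Hence $\limsup_nR^b_{n,h}(\delta_n)\le R(A,B)+\varepsilon$. As $\varepsilon$, $b$, and $h$ were arbitrary, the claim follows. ∎

**Proof of Theorem 2(b).** By contiguity, the hypotheses also hold under $Q_{n,h}$. Proposition 2 implies that $(\hat A,\hat B)\to(A,B)$ in $C^1[0,1]$, in probability. Let $\tilde h=\sqrt n(\tilde\theta-\theta_0)$. Summation by parts and the uniform version of (1) give
$$\sqrt n(\delta^*_n-\kappa(\theta_{n,h}))=K(\tilde h-h)+e_1(Z_{n,h})-K_1(\tilde h-h)+o_p(1).$$
Since $K_1=K$, this is (4). Apply part (a) and Theorem 1. ∎

**Proof of Corollary 1.** Take $\Pi=(1+\rho k)/(1+k)$ and $\Lambda=\Pi KI_0^{-1}$. Then $G=\Pi^2\sigma^2/\rho$ and $F=(\rho-1)G$, and the equation for $k$ says that $\gamma G=k\Pi$. So (3) gives $B_t=w_tKI_0^{-1}$. Using $\dot w_t=-kw_t^2$,
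$$\Pi\Gamma_t=\rho-(\rho-1)w_t,\qquad A_t=\{\rho-(\rho-1)w_t\}KI_0^{-1}.$$
Thus $\Pi\Gamma_0=1$ and $A_tJ+B_tH=K$, so (7) shows that these weights are optimal. The term $A_tg_i+B_tr_i$ is the stated influence function. Finally, (2) gives
$$\gamma R^*=k\int_0^1\{\rho-(\rho-1)w_t\}\,dt+\log\Pi=\rho k-\rho\log(1+k)+\log(1+\rho k).\qquad∎$$

### A.4 Proofs for Results in Section 5

**Proof of Theorem 3.**

*Part (a).* The objectives defining $R^{\rm sym}$ and $R^{\rm ALS}$ depend only on $(AJ^{1/2},BH^{1/2})$. They dominate its squared norm and diverge as $\det\Gamma_0\to0$. So both minima are attained.

Let $(A,B)$ attain $R^{\rm sym}$, and construct (8) from it. Take constant $(A^\circ,B^\circ)$ with $A^\circ J+B^\circ H=0$, and apply (9) to $(A+\varepsilon A^\circ,B+\varepsilon B^\circ)$. The integral in (9) is $O(\varepsilon^2)$, and $R$ is stationary at $\varepsilon=0$. Therefore
$$E\big[e_1(Z)'\{A^\circ Z^g(1)+B^\circ Z^r(1)\}\big]=0 .$$

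Under $P_h^*$, the vector $S(1)$ follows a Gaussian linear model with mean $(Jh,Hh)$ and known covariance. By the display, the unbiased estimator $e_1(S)$ is uncorrelated with every linear function of $S(1)$ whose mean is identically zero. It is thus the generalized least squares estimator of $Kh$, and is minimax among rules based on $S(1)$. Its risk is $R^{\rm sym}+\lambda c^*$. Lemma 2 gives the lower bound, as in Theorem 1.

For attainment, consider $\kappa(\theta_0)+n^{-1}\sum_i\{Ag_i(\theta_0)+Br_i(\theta_0)\}$. This estimator is symmetric and satisfies (4) by (1), so Theorem 2(a) applies.

*Part (b).* The weak inequalities follow from Proposition 2 and $\Gamma_t\succeq\Gamma_0$. Now impose the additional conditions, and consider the maximizer of $\Phi$. If $F=0$, then $K=\Lambda J=\Lambda I_0$, so $KI_0^{-1}H=0$. If $G=0$, then $K=\Lambda H/\Pi=\Lambda I_0/\Pi$, so $KI_0^{-1}J=0$. Both cases are excluded, so $N_t\Lambda H^{1/2}$ is not constant in $t$. Applying (7) to the constant minimizer gives $R^{\rm sym}>R^*$.

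The ALS objective is a smooth function of $(AJA',BHB')$ with positive partial derivatives. Suppose one argument vanished at the minimizer. Its gradient would then vanish, and so would the gradient of the other along the constraint $AJ+BH=K$. The weights would therefore minimize the convex function $AJA'+BHB'$ under that constraint. This requires $AJ=KI_0^{-1}J$ and $BH=KI_0^{-1}H$, both of which are nonzero, a contradiction. So both arguments are positive. Then $\Gamma_t>\Gamma_0$ for $t>0$, and $R^{\rm sym}<R^{\rm ALS}$.

*Part (c).* Let $\alpha=\gamma\sigma^2$. For constant valid weights, put $x=BHI_0^{-1}K'/\sigma^2$. Cauchy–Schwarz gives $AJA'\ge\rho\sigma^2(1-x)^2$ and $BHB'\ge\sigma^2x^2$. By (2),
$$\frac{R^{\rm sym}}{\rho\sigma^2}\ge\inf_{\alpha x^2<1}(1-x)^2f(\alpha x^2),\qquad f(y)=\int_0^1\frac{dt}{1-ty}\ge\max\{1+y/2,\,-\log(1-y)\}.\tag{14}$$

Take $\alpha=1+\eta$ with $\eta>0$ small. Every feasible $x$ has $1-x\ge\eta/3$. If $1-x\ge\sqrt\eta$, the objective in (14) is at least $\eta$. Otherwise $1-\alpha x^2\le2\sqrt\eta$, and the objective is at least $(\eta^2/9)\log\{1/(2\sqrt\eta)\}$.

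As $\rho\to\infty$, Corollary 1 gives $k\to\eta$ and
$$R^*/(\rho\sigma^2)\to\{\eta-\log(1+\eta)\}/\alpha\le\eta^2/2 .$$
Letting $\rho\to\infty$ and then $\eta\to0$ shows that $R^{\rm sym}/R^*$ is unbounded.

Finally, fix $\rho$ and let $\lambda\to0$. Then $k=\alpha+O(1)$, so Corollary 1 gives
$$R^*=\rho\sigma^2-\tfrac12(\rho-1)\lambda\log(1/\lambda)+O(\lambda).$$
For $\alpha\ge4$, every feasible $x$ has $|x|\le1/2$, so the objective in (14) is at least $1-2x+\alpha x^2/8\ge1-8/\alpha$. The GMM weights $(KJ^{-1},0)$ are constant and valid, with risk $\rho\sigma^2$. Hence $0\le\rho\sigma^2-R^{\rm sym}\le4\rho\lambda$. ∎
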